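# Exponential Local Treewidth Is the Threshold for Near-Optimal Position Allocation with Peer Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In the position allocation problem of Qiu et al., people are assigned to the vertices of a network and care about their position and the types of their neighbors. For a fixed number of types, each with a common utility function, their manuscript states a polynomial-time approximation scheme on every graph class of bounded local treewidth. We show that this statement fails unless **P** = **NP**, and we determine how far it does hold.

Consider the class of all graphs whose radius-$r$ balls have treewidth at most $f(r)$, and suppose that $\kappa=\lim_{r\to\infty}\ln f(r)/r$ exists in $[0,\infty]$. If $\kappa=0$, there is an approximation scheme. If $0<\kappa<\infty$, some constant factor is achievable, but a scheme would imply **P** = **NP**. If $\kappa=\infty$, every constant factor is **NP**-hard. The lower bounds use only two types. The algorithms rest on a structural theorem: every finite graph of sufficiently large edge density $d$ has a ball, of some radius $r\ge1$, with treewidth at least $d^{r/C}-1$, where $C$ is an absolute constant.

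## 1 Introduction

When a planner assigns people to homes, offices or classrooms, the value of a position depends on who is placed nearby. Qiu, Rosenkrantz, Jackson, Levin, Ravi, Stearns and Marathe [17] model this as welfare maximization on a network. They prove that the general problem is very hard to approximate. They also solve it exactly on graphs of bounded treewidth, provided that the number of types is fixed and players of one type share a utility function.

Their most general positive statement [17, Theorem 4.2] is a polynomial-time approximation scheme (PTAS) under *bounded local treewidth*. This means that every ball of radius $r$ has treewidth at most $f(r)$, for some function $f$. We ask which functions $f$ really permit near-optimal allocation.

**Why the growth of $f$ matters.** The proof in [17, Section XII.2] uses the assertion that a bounded number of consecutive breadth-first layers induce bounded treewidth. In a minor-closed class, this follows by contracting the earlier layers to one vertex. In other classes the contraction is unavailable. For example, all cubic graphs, including expanders, have $f(r)=2^{O(r)}$.

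### Main Results

For $f:\{1,2,\dots\}\to[1,\infty)$, let $\mathrm{LTW}(f)$ be the class of all finite graphs in which every ball of radius $r\ge1$ induces treewidth at most $f(r)$.

**Theorem 1.1.** *Fix a number $q\ge2$ of types, and let players of the same type share a utility function. Suppose that $\kappa=\lim_{r\to\infty}\ln f(r)/r$ exists in $[0,\infty]$. Welfare maximization on $\mathrm{LTW}(f)$ behaves as follows.*

| Growth of $f$ | Achievable in polynomial time | Impossible unless **P** = **NP** |
|---|---|---|
| $\kappa=0$ | factor $1-\epsilon$, for every fixed $\epsilon>0$ | |
| $0<\kappa<\infty$ | some constant factor | some constant factor below $1$ |
| $\kappa=\infty$ | | any constant factor |

**Lower bounds.** Section 3 gives the last column, using two types and utilities that do not depend on position. Any positive exponential rate, however small, rules out a PTAS.

**The lower bounds are sharp.** Section 4 gives the middle column, with no assumption on degrees, excluded minors or geometry. The main step is Theorem 4.1. It shows that the exponential growth rate of the density of shallow minors is at most an absolute constant times that of the local treewidth.

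Related work and the proofs are in the Appendix.

## 2 Position Allocation and Local Treewidth

**Players and utilities.** We use the model of [17]. There is a graph $G=(V,E)$ and a set of at most $|V|$ players, divided into $q$ types. A *profile* assigns the players to distinct vertices. A type-$j$ player at $v$ receives $u_j(v,\mathbf C)$, where $\mathbf C\in\mathbb N^q$ counts the neighbors of each type. Each $u_j$ is non-negative, rational-valued and computable in polynomial time. The *welfare* is the sum of the utilities. Throughout, $q$ and $f$ are fixed.

**Graph notation.** Let $B_r(v)$ be the set of vertices within distance $r$ of $v$, and let $\mathrm{ltw}_G(r)=\max_v\mathrm{tw}(G[B_r(v)])$. The class $\mathrm{LTW}(f)$ is closed under subgraphs.

The *density* of a graph is $|E|/|V|$. A *depth-$s$ minor* is a minor whose branch sets have radius at most $s$. Let $\nabla_s(G)$ be the largest density of such a minor. A class has *bounded expansion* if each $\nabla_s$ is bounded on it.

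Given an ordering of $V$, let $W_r(v)$ be the set of vertices $u$ such that some walk of length at most $r$ from $v$ to $u$ has $u$ as its least vertex. In particular, $v\in W_r(v)$.

**Fact 2.1** ([17, Theorems 4.1 and XII.1]). *On graphs of bounded treewidth, given $U\subseteq V$, a profile maximizing the total utility of the players on $U$ can be found in polynomial time.*

The dynamic program records the types on a bag, the type counts of the forgotten vertices, and the type counts of the forgotten neighbors of each bag vertex. It evaluates utilities one vertex at a time, so they may depend on position. Vacancies are an extra type with utility zero.

**Fact 2.2** ([18] and [7, Section 3]). *For every class of bounded expansion and every $r$, there are a constant $w_r$ and a polynomial-time algorithm that orders each graph of the class so that $|W_r(v)|\le w_r$ for all $v$.*

## 3 Intractability under Bounded Local Treewidth

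The first bound holds for the *interaction index* of [17], under which a player's utility is the fraction of its neighbors that have the other type.

**Theorem 3.1.** *If $\liminf_r\ln f(r)/r>0$, then for some $\rho<1$ it is **NP**-hard to approximate welfare on $\mathrm{LTW}(f)$ within factor $\rho$. This holds with two types, maximum degree three and the interaction index.*

Under the *balance utility*, a player receives $1$ if it has equally many neighbors of the two types, and $0$ otherwise.

**Theorem 3.2.** *If $\ln f(r)/r\to\infty$, then for every $\rho\in(0,1)$ it is **NP**-hard to approximate welfare on $\mathrm{LTW}(f)$ within factor $\rho$. This holds with two types and the balance utility.*

**Remark.** The spatial applications in [17, Corollary 4.3] remain valid. With their parameters fixed, the classes listed there have polynomial local treewidth, by a packing argument for the geometric classes and by [5] for the others. Theorem 4.2 below covers them.

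## 4 Allocations up to the Threshold

### 4.1 Local treewidth controls density

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\alpha>0$, and let $G$ be a finite graph with $\mathrm{ltw}_G(r)+1\le e^{\alpha r}$ for all $r\ge r_0$. Then*
$$\nabla_s(G)\le e^{C\alpha(2s+1)}\qquad\text{whenever }2s+1\ge\max\{r_0,1/\alpha\}.$$

**Remark.** Take $s=0$, $r_0=1$ and $\alpha=\max\{1,\max_r\ln(\mathrm{ltw}_G(r)+1)/r\}$. It follows that a graph of density $d>e^C$ has $\mathrm{ltw}_G(r)+1\ge d^{r/C}$ for some $r\ge1$. The radius cannot be bounded in terms of $d$, because dense graphs can have arbitrarily large girth. The proof must therefore pass through unboundedly many scales without accumulating a loss at each one.

### 4.2 The algorithms

**Theorem 4.2.** *Fix $q$, and let players of the same type share a utility function.*

1. *If $\limsup_r\ln f(r)/r<\infty$, welfare on $\mathrm{LTW}(f)$ can be approximated within a positive constant factor that depends only on $f$.*
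2. *If $\ln f(r)/r\to0$, it can be approximated within factor $1-\epsilon$ for every fixed $\epsilon>0$.*

*The algorithms are deterministic and run in polynomial time.*

Theorems 3.1, 3.2 and 4.2 together give Theorem 1.1.

## 5 Concluding Remarks

Assume **P** ≠ **NP**. Among functions $f$ whose growth rate $\kappa$ exists, a local treewidth bound guarantees an approximation scheme exactly when it is subexponential. It guarantees a constant factor exactly when it is at most exponential. This classification concerns the full classes $\mathrm{LTW}(f)$, and particular subclasses may be easier.

We have not optimized the constants, and the running times are not practical. We also leave open whether Theorem 4.1 holds when the treewidth of a ball is replaced by the order of its largest clique minor.

# Appendix

## VI Related Work

**Approximation schemes.** Eppstein [11] extended Baker's method [2] to minor-closed classes of bounded local treewidth, where $f$ can in fact be taken linear [5]. It is well known that bounded-degree graphs have bounded local treewidth without having suitable layerings (see [6]). Theorem 3.1 is a short argument built on that observation. Our algorithms average over subgraphs of bounded treewidth, as in Dvořák's fractional fragility [8]. Dvořák [9] also gives constant-factor algorithms for monotone first-order maximization under bounded expansion.

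**Density and separators.** The closest structural results are those of Plotkin, Rao and Smith [16] and of Dvořák and Norin [10]. Together they imply that polynomial local treewidth gives polynomial expansion. That route examines balls of radius at least logarithmic in $|V|$, where an exponential treewidth bound can be vacuous. Theorem 4.1 covers the whole range up to and including exponential growth. We know of no earlier proof that exponential local treewidth bounds even the average degree.

**Borrowed techniques.** Section VII uses expander walks [1] and the sparse incomparability method for increasing girth (see [12]). Section VIII.3 uses a familiar alternative between a nearly regular subgraph and a denser shallow minor (see [8, 15]). Claim VIII.3 is modeled on the stability of quasi-geodesics in hyperbolic spaces. Section IX uses a standard sampling argument for overlapping branch sets (see [13]), Cheeger's sweep argument and multiplicative weights.

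## VII Proofs for Section 3

There are constants $0<b<a\le1$ for which it is **NP**-hard to distinguish cubic graphs $H$ with $m$ edges and maximum cut at least $am$ from those with maximum cut at most $bm$ [3]. We call these YES and NO instances.

### VII.1 Proof of Theorem 3.1

Choose $\alpha>0$ and $r_0$ so that $f(r)\ge e^{\alpha r}$ for $r\ge r_0$. Fix an odd $\ell\ge\max\{3,2r_0,5/\alpha\}$. Replace every edge of $H$ by a path of length $\ell$, and let $G$ consist of two copies of the result. There are $|V(G)|/2$ players of each type.

A ball of radius $r<\ell/2$ contains at most one original vertex, so it induces a forest. A ball of radius $r\ge\ell/2$ contains at most $6\cdot2^{r/\ell}$ original vertices, and deleting them leaves paths. Its treewidth is therefore at most $8\cdot2^{r/\ell}\le2^{7r/\ell}\le f(r)$. Hence $G\in\mathrm{LTW}(f)$.

An edge $uv$ whose ends have different types contributes $1/\deg u+1/\deg v$ to the welfare. So the best contribution of a path is $\ell-1/3$ if its ends have different types, and $\ell-7/6$ otherwise. Coloring the two copies oppositely meets the type counts. The optimum is therefore
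$$2(\ell-7/6)m+(5/3)\,\mathrm{maxcut}(H).$$
Since $\ell$ is fixed, YES and NO instances differ by a constant factor. ∎

### VII.2 Proof of Theorem 3.2

**Approach overview.** We amplify the gap, express each test as a balance condition, and then increase the girth while keeping the degree bound fixed.

**Step 1: tests.** Let $\theta=(a-b)/7$. Construct a regular multigraph of constant degree on the vertex set $E(H)$ whose nontrivial normalized eigenvalues have absolute value at most $\theta$. The fraction of its $k$-vertex walks that stay in a set of relative size $\beta$ is at most $(\beta+\theta)^{k-1}$. If $\beta>6\theta$, this fraction is at least $\beta(\beta-2\theta)^{k-1}$ ([1]; see [14, Section 3]).

Call each such walk $(e_1,\dots,e_k)$ a *test*. A cut *passes* the test if it cuts all $k$ edges. Put $c=(a-2\theta)^k$ and $\sigma=\rho c/10$, and fix $k$ so large that $(b+\theta)^{k-1}\le\sigma$. In a YES instance, some cut passes at least a $c$ fraction of the tests. In a NO instance, every cut passes at most a $\sigma$ fraction.

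Each vertex of $H$ occurs in boundedly many tests. Color the tests with a constant number $Q$ of colors so that tests sharing a vertex get different colors.

**Step 2: balance conditions.** Write a test as a tuple of $K=2N\sum_{j=1}^k3^j$ vertices, listing each end of $e_j$ exactly $N3^j$ times. Under a $0/1$ assignment, the sum of the entries is
$$K/2+N\sum_j3^j\xi_j,\qquad \xi_j\in\{-1,0,1\},$$
where $\xi_j=0$ exactly when $e_j$ is cut. So the sum equals $K/2$ if the test is passed, and differs from $K/2$ by at least $N$ otherwise.

Now let $p:V(H)\to[0,1]$, and let $\bar p$ be its rounding to $\{0,1\}$. Replace each entry $v$ of the tuple by an independent Bernoulli variable with mean $p_v$. For a large enough constant $N$,
$$\text{if }\bar p\text{ fails the test, the sum equals }K/2\text{ with probability at most }\sigma.\tag{1}$$
To see this, put $\zeta=\sigma N/K$, which does not depend on $N$. If every entry has $|p_v-\bar p_v|\le\zeta$, the expected number of entries that differ from their rounding is at most $\sigma N$. Markov's inequality then gives (1). Otherwise the sum includes $N$ independent Bernoulli variables with a common mean in $[\zeta,1-\zeta]$, so each value has probability $O(1/\sqrt{N\zeta})$.

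**Step 3: a gadget.** There is a $\Delta$ such that, for every $g\ge2$, there are an $n_0$ and lists $E_1,\dots,E_Q$ with the following properties. Each list consists of $m_0\ge n_0/\sigma$ tuples from $[n_0]^K$, and:

- (a) The incidence multigraph between $[n_0]$ and all $Qm_0$ tuples has maximum degree at most $\Delta$ and no cycle of length at most $g$.
- (b) For each list and all $h_1,\dots,h_K:[n_0]\to\{0,1\}$, the fraction of tuples $z$ with $\sum_jh_j(z_j)=K/2$ is within $\sigma$ of the corresponding fraction in $[n_0]^K$.

To obtain the lists, sample $An_0$ uniform tuples for each, where $A=\lceil4K/\sigma^2\rceil$. Hoeffding's inequality and a union bound over $Q2^{Kn_0}$ choices give (b) with error $\sigma/2$, with probability tending to one as $n_0\to\infty$.

A given tuple contains a point of degree above $\Delta$ with probability at most $K(1+QAK)/\Delta$. The expected number of cycles of length at most $g$ stays bounded as $n_0\to\infty$. Choose $\Delta\ge K$ large, independently of $g$, and then choose $n_0$ large. With positive probability, deleting at most a $\sigma/4$ fraction of each list achieves (a) and leaves lists of equal length. This changes the fractions in (b) by at most $\sigma/4$.

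Fix $g$ so that $f(r)\ge(\Delta+1)^r$ whenever $2r+1>g$. The gadget then has constant size.

**Step 4: the instance.** Create a vertex $(v,i)$ for each $v\in V(H)$ and $i\in[n_0]$. For each test $T=(v_1,\dots,v_K)$ and each tuple $z$ in the list of its color, create a vertex $(T,z)$ adjacent to $(v_1,z_1),\dots,(v_K,z_K)$. Call this graph $G$.

The map $(v,i)\mapsto i$, $(T,z)\mapsto z$ is a homomorphism to the gadget. It is injective on each neighborhood, by the coloring of the tests and by (a). Hence $G$ has maximum degree at most $\Delta$ and girth above $g$. A ball of radius $r$ is a forest if $2r+1\le g$, and otherwise has at most $(\Delta+1)^r\le f(r)$ vertices. So $G\in\mathrm{LTW}(f)$.

Let $n_1$ count the vertices $(v,i)$ and $n_2$ the vertices $(T,z)$. There are at least $|V(H)|$ tests, so $n_1\le\sigma n_2$. Take $n_1$ players of type 1 and $n_2$ of type 2. Every assignment of types to the vertices $(v,i)$ then extends to a profile.

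In a YES instance, give $(v,i)$ the side of $v$ in a good cut. The welfare is at least $cn_2$.

In a NO instance, consider any profile, and let $p_v$ be the fraction of the vertices $(v,i)$ that have type 1. Tests passed by $\bar p$ contribute at most $\sigma n_2$. The other tests contribute at most $2\sigma n_2$, by (1) and (b). The vertices $(v,i)$ contribute at most $\sigma n_2$. The welfare is thus at most $4\sigma n_2<\rho cn_2$. ∎

## VIII Proof of Theorem 4.1

### VIII.1 Norms of families of walks

Let $M$ be a non-negative symmetric matrix, supported on the edges of $G$, with operator norm $1$. Write $M_B$ for its principal submatrix on $B$. The weight of a walk $(x_0,\dots,x_t)$ is $\prod_iM(x_{i-1},x_i)$.

For a family $\Gamma$ of walks of a common length $t$, let $[\Gamma]$ be the matrix whose $(x,y)$ entry is the total weight of the members going from $x$ to $y$. Write $\|\Gamma\|$ for its operator norm. This norm is at most $1$. It is monotone under inclusion, subadditive under union, submultiplicative under concatenation, and unchanged by reversal.

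**Lemma VIII.1.**

1. *If each row of $[\Gamma]$ has at most $N$ nonzero entries, then $\|\Gamma\|\le\sqrt N\max_y\|\Gamma_y\|$, where $\Gamma_y$ consists of the members ending at $y$. Moreover, $\|\Gamma_y\|\le\|M_{B_t(y)}\|^t$.*
2. *Let $L(x)\subseteq B_r(x)$ and $|L(x)|\le N$ for all $x$. The members of $\Gamma$ with $L(x_0)\cap L(x_t)\ne\emptyset$ have norm at most $N\max_u\|\Gamma^u\|$, where $\Gamma^u$ consists of the members inside $B_{r+t}(u)$.*
3. *Let $M(x,y)=(\deg x\deg y)^{-1/2}$ on edges. If simple random walk from every start lies in $\Gamma$ with probability at most $p$, then $\|\Gamma\|\le\sqrt p$.*

*Proof.* (1) Cauchy–Schwarz gives $([\Gamma]\varphi)_x^2\le N\sum_y[\Gamma]_{xy}^2\varphi_y^2$. Sum over $x$, noting that $\|\Gamma_y\|$ is the Euclidean norm of column $y$. The second bound holds because walks ending at $y$ stay in $B_t(y)$.

(2) For non-negative unit vectors $\varphi,\psi$, let $\varphi^u,\psi^u$ be their restrictions to $\{x:u\in L(x)\}$. The bilinear form of the family in question is at most $\sum_u\langle\varphi^u,[\Gamma^u]\psi^u\rangle$. Apply Cauchy–Schwarz, using $\sum_u\|\varphi^u\|^2\le N$ and $\sum_u\|\psi^u\|^2\le N$.

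(3) With $h_x=\sqrt{\deg x}$, we have $[\Gamma]h\le ph$ and $[\Gamma]^{\mathsf T}h\le h$. The Schur test gives the bound. ∎

### VIII.2 Nearly regular graphs

Put $\lambda=10^4$, $\epsilon_0=10^{-10}$ and $\delta_0=10^{-7}$.

**Proposition VIII.2.** *For all sufficiently large $D$, no finite nonempty graph $G$ has all degrees in $[D,D^6]$ and satisfies $\mathrm{ltw}_G(r)+1\le D^{\epsilon_0r}$ for all $r\ge1$.*

**Approach overview.** We define *bad* walks, which fail to move through small separators as a path in a tree would. Walks with common endpoints and few bad pieces must shadow one another, so they have tiny norm inside any ball. This in turn shows that bad walks are rare at the next scale. By induction they are rare at every scale, which is impossible once a single ball contains the whole graph.

Suppose that such a $G$ exists. We may assume it is connected. Let $M(x,y)=(\deg x\deg y)^{-1/2}$ on edges, so that $\|M\|=1$. Every inequality below that needs $D$ to be large holds uniformly over all lengths and radii that are at least $1$. We use $|B_r(x)|\le D^{7r}$ throughout.

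**Small balls.** A ball $B$ of radius $r$ has an orientation with outdegrees at most $D^{\epsilon_0r}$. Write $M_B=O+O^{\mathsf T}$ accordingly. Each column of $O$ has squared norm at most $1/D$. By Lemma VIII.1(1),
$$\|M_B\|\le2D^{(\epsilon_0r-1)/2}\le D^{-2/5}\qquad(1\le r\le49\lambda).\tag{2}$$

**Separators.** For each vertex $x$ and each $s\ge1$, choose $S_s(x)\subseteq B_{3\lambda s}(x)$ of size at most $D^{4\epsilon_0\lambda s}$ with the following property. Each component of $G[B_{3\lambda s}(x)]-S_s(x)$ contains the endpoint of an $s$-step random walk from $x$ with probability at most $D^{-\epsilon_0s}$.

To obtain this set, root an optimal tree decomposition of the ball. Repeatedly take a deepest node whose subtree holds remaining probability above $D^{-\epsilon_0s}$, add its bag to the set, and discard the vertices of that subtree. At most $D^{\epsilon_0s}$ bags are added, each of size at most $D^{3\epsilon_0\lambda s}$.

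Let $\widehat S_s(x)$ consist of $x$ and one fixed shortest path from $x$ to each vertex of $S_s(x)$. Define
$$L_t(x)=\bigcup_{1\le s\le2t}\ \bigcup_{y\in B_{\lfloor t/\lambda\rfloor}(x)}\widehat S_s(y).$$
Then $x\in L_t(x)\subseteq B_{7\lambda t-t}(x)$, and
$$|L_t(x)|\le14\lambda t^2D^{7t/\lambda+8\epsilon_0\lambda t}\le D^{8t/\lambda}.\tag{3}$$

**Bad walks.** A walk $(x_0,\dots,x_t)$ with $t\ge1$ is

- *linked* if $L_t(x_0)\cap L_t(x_t)\ne\emptyset$;
- *folded* if $t=2s$ and $x_0,x_{2s}$ lie in the same component of $G[B_{3\lambda s}(x_s)]-S_s(x_s)$;
- *bad* if it is linked or folded.

A time $i\in\{0,\dots,t\}$ is *spoiled* in a walk if the walk has a bad subwalk, on a time interval $[a,b]$, with
$$a-(b-a)\le i\le b+(b-a).$$
A walk of length $\ell$ is *clean* if at most $\ell/4$ of its times are spoiled, and *dirty* otherwise. These notions are invariant under reversal. A time that is spoiled in a subwalk is also spoiled in the whole walk.

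**Claim VIII.3.** *Let $X=(x_i)$ and $Z=(z_i)$ be walks of length $t\ge2$ with $x_0=z_0$ and $x_t=z_t$. If time $0$ is unspoiled in both, then $z_\tau\in S_1(x_1)$ for some $1\le\tau<\lambda$.*

*Proof.* By assumption, neither walk has a bad subwalk on an interval $[a,b]$ with $b\ge2a$.

First, $z_\tau\in S_s(x_s)$ forces $\tau<\lambda s$. Otherwise $x_s\in B_{\lfloor\tau/\lambda\rfloor}(z_0)$, so $z_\tau\in L_\tau(z_0)$, and $Z$ is linked on $[0,\tau]$.

We now show, by downward induction, that $Z$ meets $S_s(x_s)$ for every power of two $s\le t/2$. Since $X$ is not folded on $[0,2s]$,
$$\text{every walk from }x_0\text{ to }x_{2s}\text{ inside }B_{3\lambda s}(x_s)\text{ meets }S_s(x_s).\tag{4}$$

For the largest $s$ we have $t<4s$. Follow $Z$ to its end, and then follow $X$ backward to time $2s$. This walk stays in $B_{5s}(x_s)$, so it meets $S_s(x_s)$. If $x_j\in S_s(x_s)$ for some $j\ge2s$, then $X$ is linked on $[s,j]$, which is excluded. So $Z$ meets $S_s(x_s)$.

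For the induction step, suppose that $z_\tau\in S_{2s}(x_{2s})$. Then $\tau<2\lambda s$. Follow $Z$ to time $\tau$, and then follow the fixed shortest path $P\subseteq\widehat S_{2s}(x_{2s})$ to $x_{2s}$. The path $P$ has length at most $\tau+2s$. So the whole walk stays within distance $2\lambda s+3s\le3\lambda s$ of $x_s$, and (4) applies.

Now $P\subseteq L_s(x_{2s})$ and $S_s(x_s)\subseteq L_s(x_s)$. These two lists are disjoint, because $X$ is not linked on $[s,2s]$. Hence it is $Z$ that meets $S_s(x_s)$.

Finally take $s=1$. The meeting time is not $0$, since $X$ is not linked on $[0,1]$. ∎

**Claim VIII.4.** *Fix a vertex $y$ and $t\ge1$. The walks of length $t$ that end at $y$ and have at most $t/2$ spoiled times have norm at most $D^{-t/8}$.*

*Proof.* For each vertex $x$ and each $j\ge2$, choose a walk of length $j$ from $x$ to $y$ in which time $0$ is unspoiled, if there is one. Put $F_j(x)=S_1(x_1)$, where $x_1$ is its second vertex. Put $F_j(x)=\emptyset$ if there is no such walk, and put $F_1(x)=\{y\}$.

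Divide each walk $(z_i)$ of the family into pieces, from left to right. At a spoiled time, take one *free* step. At an unspoiled time $i<t$, take a *guided* piece of length $1\le\tau<\lambda$ with $z_{i+\tau}\in F_{t-i}(z_i)$. Such a piece exists by Claim VIII.3, or trivially if $i=t-1$.

For fixed $i$ and $\tau$, Lemma VIII.1(1) and (2) bound the norm of the possible guided pieces by $D^{2\epsilon_0\lambda-2\tau/5}\le D^{-\tau/3}$. The guided pieces have total length at least $t/2$. There are at most $3^t$ patterns of pieces. The norm is therefore at most $3^tD^{-t/6}\le D^{-t/8}$. ∎

**Claim VIII.5.** *The clean walks of length $\ell\ge1$ inside a ball $B$ of radius at most $112\lambda\ell$ have norm at most $D^{-\ell/20}$.*

*Proof.* Recursively removing balanced separators (see [4]) gives a rooted forest on $B$ in which every edge of $G[B]$ joins a vertex to one of its ancestors. Its height is
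$$h\le(\mathrm{tw}(G[B])+1)(1+\log_2|B|)\le D^{\ell/100}.$$
Count each vertex as its own ancestor. Every walk in $B$ then has a time $j$ whose vertex is an ancestor of all vertices of the walk.

Fix $j\ge\ell/2$. The prefix of length $j$ has at most $\ell/4\le j/2$ spoiled times, and it ends at one of the at most $h$ ancestors of its start. By Claim VIII.4 and Lemma VIII.1(1), these prefixes have norm at most $\sqrt h\,D^{-\ell/16}$. For $j<\ell/2$, reverse the walk. Summing over $j$ gives $(\ell+1)D^{\ell/200-\ell/16}\le D^{-\ell/20}$. ∎

Let $\beta_s$ be the norm of the family of all bad walks of length $s$.

**Claim VIII.6.** *If $\beta_s\le\delta_0s^{-8}$ for all $s\le\ell$, the dirty walks of length $\ell$ have norm at most $13000\,\delta_0/\ell$.*

*Proof.* In a dirty walk, greedily select bad subwalks that share no step, taking the longest first. Every spoiled time lies within $2s$ of a selected interval of some length $s$. Each selected interval thus accounts for at most $6s$ times.

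Let $k_s$ count the selected intervals of length $s$. Then $\sum_ssk_s>\ell/24$. Since $\sum_ss^{-2}<2$, some $s$ has
$$k_s\ge k(s):=\lceil\ell/(48s^3)\rceil.$$
Summing over $s$ and over the positions of $k(s)$ such intervals bounds the norm by
$$\sum_{s\le\ell}\binom{\ell}{k(s)}\beta_s^{k(s)}\le\sum_{s\le\ell}(48e\delta_0s^{-5})^{k(s)}\le\sum_{s\le\ell}48e\delta_0s^{-5}\cdot\frac{48s^3}{\ell}\le\frac{13000\,\delta_0}{\ell}.$$
The middle inequality uses $x^k\le x/k$ for $0\le x\le1/2$. ∎

**Claim VIII.7.** *For every $t\ge1$, $\beta_t\le\delta_0t^{-8}$.*

*Proof.* We use induction on $t$. Given the first half of a random walk of length $t=2s$, the walk is folded with probability at most $D^{-\epsilon_0s}$. By Lemma VIII.1(3), folded walks have norm at most $D^{-\epsilon_0t/4}$.

For $t<8$, Lemma VIII.1(2), together with (2) and (3), bounds the norm of the linked walks by $D^{8t/\lambda-2t/5}\le D^{-t/500}$.

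For $t\ge8$, put $\ell=\lfloor t/8\rfloor\ge t/16$, and split the first $8\ell$ steps into eight blocks of length $\ell$. By Claim VIII.6 and the induction hypothesis, the walks with eight dirty blocks have norm at most
$$(208000\,\delta_0/t)^8\le\delta_0t^{-8}/2.$$
By Claim VIII.5, the walks with a clean block that lie inside a given ball of radius $7\lambda t\le112\lambda\ell$ have norm at most $8D^{-\ell/20}$. So, by Lemma VIII.1(2) and (3), the linked walks with a clean block have norm at most $8D^{8t/\lambda-t/320}\le8D^{-t/500}$.

In all cases,
$$\beta_t\le D^{-\epsilon_0t/4}+8D^{-t/500}+\delta_0t^{-8}/2\le\delta_0t^{-8}.\qquad∎$$

*Proof of Proposition VIII.2.* Take $\ell=|V|$, so that $G$ is a ball of radius $\ell$. Every walk of length $\ell$ is clean or dirty. Claims VIII.5–VIII.7 give
$$1=\|M^\ell\|\le D^{-\ell/20}+13000\,\delta_0/\ell<1,$$
a contradiction. ∎

### VIII.3 General graphs

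Suppose that Theorem 4.1 fails for $G$, with $C$ sufficiently large. Consider all $s$ with $2s+1\ge\max\{r_0,1/\alpha\}$ and all depth-$s$ minors $H$ of $G$. Choose a pair maximizing $(\ln d)/(2s+1)$, where $d$ is the density of $H$. The maximum exists because $G$ is finite, and $d>e^{C\alpha(2s+1)}\ge e^C$.

Every subgraph of $H$ has density at most $d$. A depth-one minor of $H$ is a depth-$(3s+1)$ minor of $G$, so by maximality it has density at most $d^3$. A radius-$r$ ball of $H$ is a minor of a ball of $G$ of radius $2(2s+1)r$. Therefore
$$\mathrm{ltw}_H(r)+1\le d^{2r/C}\qquad(r\ge1).\tag{5}$$

Let $n=|V(H)|$, and let $Y$ be the set of vertices of degree above $d^5$. Then $|Y|\le2n/d^4$. Orient $H$ with outdegrees at most $2d$. At most $4n/d^3$ edges have their tail in $Y$.

Process the vertices $v\notin Y$ in turn. If two out-neighbors of $v$ in $Y$ have not yet been *joined*, join one such pair and *mark* $v$. The joined pairs form a depth-one minor of $H$ on the vertex set $Y$. Hence at most $d^3|Y|\le2n/d$ vertices are marked, and they are the tails of at most $4n$ edges.

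If $v\notin Y$ is unmarked, its out-neighbors in $Y$ are pairwise joined. They are then the branch vertices of a subdivided clique inside $B_2(v)$. By (5), there are at most $d^{4/C}$ of them.

Altogether, at most $n(4d^{-3}+4+d^{4/C})\le dn/2$ edges meet $Y$. So $H-Y$ has a nonempty subgraph of minimum degree at least $D=d/2$. Its maximum degree is at most $d^5\le D^6$. By (5), its local treewidth plus one is at most $D^{4r/C}\le D^{\epsilon_0r}$. This contradicts Proposition VIII.2. ∎

## IX Proof of Theorem 4.2

Let $g(t)=\max\{1,\sup_{G\in\mathrm{LTW}(f)}\nabla_t(G)\}$. Under the hypothesis of part (1), Theorem 4.1 shows that $g$ is finite, so Fact 2.2 applies. Under the hypothesis of part (2), Theorem 4.1 applies with every $\alpha>0$, so $g(t)=e^{o(t)}$.

### IX.1 Partitions into parts of bounded radius

This subsection derives the partitions needed for part (2) from the bound $g(t)=e^{o(t)}$.

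**Lemma IX.1.** *For every $\eta>0$ there is an $R$ such that, for every $G\in\mathrm{LTW}(f)$ and every $M$ as in Section VIII.1, some ball $B$ of radius $R$ has $\|M_B\|\ge e^{-\eta}$.*

*Proof.* Say that a family of walks has *congestion* at most $N$ if its members through any one vertex have at most $N$ distinct last vertices. We show that a family $\Gamma$ of length $t\ge1$, norm $\rho>0$ and congestion at most $N$ yields a family with
$$\text{length }3t,\qquad\text{norm at least }\rho^3/2,\qquad\text{congestion at most }25t\,g(t)N^2.\tag{6}$$

Form a graph $J$ by joining $y\ne y'$ when two members of $\Gamma$ with a common start end at $y$ and $y'$. Fix two such *witnesses* for each edge.

In any subgraph $J'$ of $J$, sample each vertex independently with probability $p=1/(2(2t+1)N)$. Keep an edge if both its ends are sampled and no other sampled vertex ends a member of $\Gamma$ that meets its witnesses. Each edge is kept with probability at least $p^2/2$.

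For a kept edge $yy'$, choose a path from $y$ to $y'$ consisting of a nonempty part in the witness for $y$, followed by a nonempty part in the witness for $y'$. Assign the parts to $y$ and $y'$, respectively. If parts assigned to two different vertices met, the keeping rule would force them to come from the same edge, whose two parts are disjoint. So the kept edges form a depth-$t$ minor of $G$.

Taking expectations gives $p^2|E(J')|/2\le g(t)\,p\,|V(J')|$. Thus $J'$ has density at most $12t\,g(t)N$, and $J$ has an orientation with outdegrees at most $24t\,g(t)N$.

Let $\Gamma'$ consist of the concatenations $\gamma_1\gamma_2^{-1}\gamma_3$ of members of $\Gamma$ in which $\gamma_1$ and $\gamma_2$ end at a vertex $y$, and $\gamma_3$ ends at $y$ or at an out-neighbor of $y$. A vertex of such a walk leaves at most $N$ choices for the end of the $\gamma_i$ containing it. So the congestion is at most $N(1+24t\,g(t)N)$, as required.

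Put $A=[\Gamma]$. Then $[\Gamma']=AO$, where $O+O^{\mathsf T}\ge A^{\mathsf T}A$ entrywise. Let $\varphi\ge0$ be a unit eigenvector of $A^{\mathsf T}A$ with eigenvalue $\rho^2$. We have
$$\langle A\varphi,AO\varphi\rangle=\rho^2\langle\varphi,O\varphi\rangle\ge\rho^4/2.$$
Since $\|A\varphi\|=\rho$, this proves (6).

To start the iteration, fix $k$ with $\ln(\sqrt2(2k+1))\le\eta k/2$, and order $V$ so that $|W_{2k}(v)|\le w_{2k}$. Let $\Gamma^{(j)}$ be the family of walks of length $j$ whose last vertex is their least. Splitting walks at a least vertex gives
$$M^{2k}\le\sum_{j=0}^{2k}[\Gamma^{(j)}][\Gamma^{(2k-j)}]^{\mathsf T}.$$
So for some $t_0\in[k,2k]$, the family $\Gamma^{(t_0)}$ has norm $\rho_0\ge1/(2k+1)$. Its congestion is at most $N_0=w_{2k}$.

After $i$ applications of (6), the length is $t_i=3^it_0$, and the norm is at least $(\rho_0/\sqrt2)^{3^i}\ge e^{-\eta t_i/2}$. The congestion bounds $N_i$ satisfy
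$$\frac{\ln N_{i+1}}{t_{i+1}}=\frac23\cdot\frac{\ln N_i}{t_i}+\frac{\ln(25t_ig(t_i))}{3t_i}.$$
The last term tends to zero. Hence $N_i\le e^{\eta t_i}$ for some $i$ bounded in terms of $f$ and $\eta$. Lemma VIII.1(1) then gives a ball $B$ of radius $t_i$ with $\|M_B\|^{t_i}\ge e^{-\eta t_i}$. ∎

**Lemma IX.2.** *For every $\delta\in(0,1)$ there is an $R$ with the following property. Given $G\in\mathrm{LTW}(f)$, one can compute in polynomial time a list of partitions of $V$ such that every part lies in a ball of radius $R$, and every edge is cut by at most a $3\delta$ fraction of the partitions.*

*Proof.* Fix $\eta>0$ with $\sqrt{2\eta}<\delta/2$, and take $R$ from Lemma IX.1.

First consider positive edge weights $\omega$. Make each isolated vertex a part and remove it. Let $d_v$ be the weighted degree of $v$, and put $M(u,v)=\omega_{uv}/\sqrt{d_ud_v}$. Lemma IX.1 gives a non-negative unit vector $\varphi$, supported on a ball of radius $R$, with $\langle\varphi,M\varphi\rangle\ge1-\eta$.

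For $h_v=\varphi_v/\sqrt{d_v}$, we have $\sum_{uv\in E}\omega_{uv}(h_u-h_v)^2\le\eta$ and $\sum_{uv\in E}\omega_{uv}(h_u+h_v)^2\le2$. By Cauchy–Schwarz,
$$\sum_{uv\in E}\omega_{uv}|h_u^2-h_v^2|\le\sqrt{2\eta}\sum_vd_vh_v^2.$$
Integrating over the level sets of $h^2$ gives a nonempty subset $S$ of the ball with
$$\omega(\partial S)-\frac\delta2\sum_{v\in S}d_v<0,$$
where $\partial S$ is the set of edges leaving $S$. Such a set can be found by one minimum-cut computation per ball.

Make $S$ a part, delete it, and repeat. The deleted edges weigh at least $\frac12\sum_{v\in S}d_v$. So the final partition cuts at most a $\delta$ fraction of the total weight.

Now start with unit weights and run this procedure $p=\lceil\log_2(|E|+2)/\delta\rceil$ times, doubling the weight of every cut edge after each run. An edge that is cut $k$ times satisfies $2^k\le|E|(1+\delta)^p$. Hence $k\le3\delta p$. ∎

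### IX.2 The allocation algorithms

For $U\subseteq V$, let $G_U$ be the spanning subgraph formed by the edges with an end in $U$. Call $U$ *$R$-local* if there is a map $c:U\to V$ such that $c(v)\in B_R(v)$, and $c(v)=c(v')$ whenever $v,v'\in U$ are within distance two.

For such a set, $c$ is constant on the $U$-vertices of each component of $G_U$. Each component therefore lies in a ball of radius $R+1$, and $\mathrm{tw}(G_U)\le f(R+1)$. Players on $U$ have the same neighbors in $G_U$ as in $G$. So Fact 2.1 maximizes their total utility in polynomial time.

Suppose we can compute a list of $R$-local sets, with $R$ fixed, such that each vertex belongs to at least a $\rho$ fraction of them. By averaging, one of the sets carries at least a $\rho$ fraction of the welfare of an optimal profile. Utilities are non-negative, so optimizing for each set and returning the best profile gives factor $\rho$. It remains to construct the lists.

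**Part (1).** Order $V$ so that $|W_6(v)|\le w_6$. Color $V$ greedily with $w_6$ colors so that each $v$ differs in color from the other members of $W_6(v)$. Let $c(v)$ be the least vertex of $B_2(v)$, and partition $V$ by the color of $c(v)$.

Suppose that $v,v'$ are within distance two and $c(v)<c(v')$. There is a walk of length at most six from $c(v')$ to $c(v)$ inside $B_2(v)\cup B_2(v')$, and its least vertex is $c(v)$. So $c(v)$ and $c(v')$ have different colors. Each class of the partition is therefore $2$-local, which gives factor $1/w_6$.

**Part (2).** Order $V$ so that $|W_2(v)|\le w_2$. Assume $\epsilon<1$, and apply Lemma IX.2 with $\delta=\epsilon/(6w_2)$. For each partition, let $U$ consist of the vertices $v$ whose part contains all of $W_2(v)$.

If $v,v'\in U$ are within distance two, the least vertex of a shortest path between them lies in $W_2(v)\cap W_2(v')$. So $v$ and $v'$ are in the same part. Mapping each vertex to the center of a fixed radius-$R$ ball containing its part shows that $U$ is $R$-local.

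Finally, $v$ is joined to all of $W_2(v)$ by paths with at most $2w_2$ edges in total. It is missing from $U$ only if one of these edges is cut, which happens for at most a $6w_2\delta=\epsilon$ fraction of the partitions. This gives factor $1-\epsilon$. ∎
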